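# Nonparametric Estimation of Trend away from the Observed Trajectory for SDEs with Delay Driven by Fractional Brownian Motion with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** One path of the equation $dX_t=[a(X_t)+b(X_{t-\tau})]dt+\epsilon\,dW^H_t$ is observed on a fixed time interval, and both functions $a$ and $b$ are unknown. As $\epsilon\to0$, the pair $(X_t,X_{t-\tau})$ collapses onto a curve. We prove that the trend can nevertheless be estimated on a whole square, including points which the path never approaches, at the one-dimensional minimax rate and with no logarithmic loss. The result holds near every analytic equation whose noiseless solution has a sustained oscillation and whose curve passes through no point infinitely often. The last condition holds for almost every initial function and cannot be omitted.

**Keywords and phrases:** Nonparametric estimation; Stochastic differential equation with delay; Mackey–Glass equation; Additive trend; Minimax rate; Fractional Brownian motion.

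**AMS Subject classification (2020):** Primary 62M09, Secondary 60G22, 62G20, 34K29.

## 1. Introduction

Kutoyants (2019) constructed a kernel estimator for the trend of a stochastic differential equation (SDE) with delay and small Wiener noise. Prakasa Rao (2021) treated the equation
$$dX_t=S(t,X_{t-\tau})\,dt+\epsilon\,dW^H_t,$$
where $W^H$ is a fractional Brownian motion with Hurst index $H$. For a trend of smoothness $\beta$, he gave the rate
$$r_\epsilon=\epsilon^{\beta/(\beta+1-H)}. \tag{1.1}$$
Equations without delay are studied in Kutoyants (1994) and in Mishra and Prakasa Rao (2011). In these works the trend is estimated only along the solution of the noiseless equation. The trend is a function of two variables, so this reveals its values on a set of zero area. It does not tell us how the system would behave from another initial state.

Many delay equations used in applications have the form
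$$dX_t=[a(X_t)+b(X_{t-\tau})]\,dt+\epsilon\,dW^H_t, \tag{1.2}$$
with an instantaneous loss $a$ and a delayed production $b$. The models of Mackey and Glass (1977) and Gurney et al. (1980) are examples. Bünner et al. (1997), Ellner et al. (1997) and Voss and Kurths (1997) proposed methods for fitting such functions from a single time series.

The theory of additive regression (Stone (1985)) does not cover this problem, since it requires a joint density for the regressors. Boussard et al. (2026) proved that the drift of a delay equation is identifiable at a fixed noise level, using the fact that the noise gives the occupation measure full support. That source of information disappears as $\epsilon\to0$. We know of no earlier result which gives even consistency for $a$ and $b$ separately in this limit.

We show that the oscillation of the solution supplies the missing information. Let $J$ be the open interval between the lower and upper limits of the noiseless solution, and let $K\subset J$ be compact. Under conditions $(C_1)$–$(C_3)$ of Section 3, a finite observation time suffices to estimate $a(u)+b(v)$ **at every point of $K\times K$ at the rate (1.1)**, for every $H\in(0,1)$ (Theorem 3.2). This rate is optimal (Theorem 3.3). No hyperbolicity or ergodicity is assumed, and the solution may approach a cycle or be chaotic. The non-repetition condition $(C_3)$ holds for almost every initial function (Theorem 3.4). For monotone solutions, and for some periodic ones, no consistent estimator exists (Remarks 4.2).

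The main step is Theorem 3.1. It shows that horizontal and vertical moves between the arcs of the curve $(x_t,x_{t-\tau})$ always generate two contractions with disjoint images. These yield an exact inversion formula, into which we insert kernel estimators at hitting times of the kind used by Kutoyants and Prakasa Rao.

Several tools are classical. Paths of horizontal and vertical moves appear in John (1941) and are the "lightning bolts" of approximation theory (Marshall and O'Farrell (1983), Pinkus (2015)). We adapt Hölder's argument for free actions on the line and the Denjoy distortion estimate (see Navas (2011)), as well as a hexagonal closure figure from web geometry (Blaschke and Bol (1938)).

## 2. Preliminaries

The numbers $\tau>0$, $H\in(0,1)$, $L>0$ and $\beta\ge2$ are known. Write $\beta=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Let $\|a\|_\beta$ be the sum of the supremum norms of $a,\dots,a^{(k)}$ on $\mathbb R$ and the $\alpha$-Hölder constant of $a^{(k)}$.

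Let $\Theta$ be the set of triples $\theta=(a,b,\varphi)$ with $\|a\|_\beta<L$, $\|b\|_\beta<L$ and $\varphi\in C[-\tau,0]$. Unbounded coefficients are included by modifying them outside a neighbourhood of the range of the solution. Given $\theta_0\in\Theta$, let $\Theta_\delta$ consist of those $\theta\in\Theta$ whose three components are within $\delta$ of those of $\theta_0$ in the supremum norm.

We observe the solution $\{X_t,\,0\le t\le T\}$ of (1.2) with initial function $\varphi$. The aim is to estimate
$$S(u,v)=a(u)+b(v).$$
This is the same as estimating $a$ and $b$ up to the constant which can be moved from one to the other. The noiseless equation is
$$\dot x_t=f(t):=S(x_t,x_{t-\tau}),\quad t\ge0,\qquad x=\varphi\ \text{ on }[-\tau,0]. \tag{2.1}$$

Put $Z=X-x$ and $W^*=\sup_{t\le T}|W^H_t|$. The variable $W^*$ has a Gaussian tail. Constants $C$ do not depend on $\epsilon$ and may change between lines. By Gronwall's lemma, uniformly on $\Theta$ and for $s,t\in[0,T]$,
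$$|Z_t|\le C\epsilon W^*,\qquad |Z_t-Z_s|\le C\epsilon W^*|t-s|+\epsilon|W^H_t-W^H_s|. \tag{2.2}$$
The same lemma shows that $\theta\mapsto x$ is Lipschitz from the supremum norm to $C^1[0,T]$. Repeated differentiation of (2.1) shows that the $\beta$-Hölder norm of $f$ on $[(k+1)\tau,\infty)$ is bounded uniformly on $\Theta$.

For a step function or a compactly supported $C^1$ function $w$, with Fourier transform $\hat w$, we have
$$E\Big(\int w\,dW^H\Big)^2=c_H\int|\hat w(\lambda)|^2|\lambda|^{1-2H}d\lambda. \tag{2.3}$$

**Links and chains.** Put $T_1=(k+3)\tau$ and take two copies $\mathbb R_0,\mathbb R_1$ of the real line. For a $C^1$ function $y$, write $y^0(t)=y_t\in\mathbb R_0$ and $y^1(t)=y_{t-\tau}\in\mathbb R_1$.

A *link of type* $i\in\{0,1\}$ is given by a bounded open interval $I\subset(T_1,\infty)$, its *window*, on which $\dot y^i$ does not vanish. A level $z\in y^i(I)$ is hit at a unique time $t\in I$, and the link maps $z$ to $y^{1-i}(t)$.

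A *chain* is a finite composition of links, possibly empty. It is a $C^1$ map with an open domain. Suppose that a chain $g$, applied to $z$, uses the times $t_1,\dots,t_N$ and the types $i_1,\dots,i_N$. We then put
$$\nu_g(z)=\sum_{l=1}^N(-1)^{i_l}\delta_{t_l}.$$
Define $U=a$ on $\mathbb R_0$ and $U=-b$ on $\mathbb R_1$. Then $f(t)=U(x^0(t))-U(x^1(t))$. Hence every chain of the solution $x$ satisfies
$$U(z)-U(g(z))=\int f\,d\nu_g(z). \tag{2.4}$$

**Definition 2.1:** Let $K$ be a compact interval. A *scheme for $K$* consists of the following.

(i) A compact interval $B\subset\mathbb R_1$ and two chains $g_0,g_1$ which map $B$ into its interior, with $g_0(B)\cap g_1(B)=\emptyset$ and $0<|g_i'|<1/2$ on $B$.

(ii) A finite list of compact intervals covering both copies of $K$, each with a chain which maps it into the interior of $B$.

Suppose that $y$ has a scheme, and let $z$ belong to either copy of $K$. Let $e$ be the chain attached to the first interval of the list which contains $z$. Put $z_0=e(z)$ and $z_j=g_{\omega_j}(z_{j-1})$, where $\omega_1,\omega_2,\dots$ are independent fair bits. Averaging over the bits, define
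$$\rho_0(z)=\nu_e(z),\qquad \rho_j(z)=E_\omega\,\nu_{g_{\omega_j}}(z_{j-1}),\quad j\ge1.$$
For $u,v\in K$, regard $u$ as a point of $\mathbb R_0$ and $v$ as a point of $\mathbb R_1$, and put
$$\mu_j[y]=\rho_j(u)-\rho_j(v).$$
This is a signed measure on the time axis with finitely many atoms. When $y=x$, summing (2.4) along the two sequences, driven by the same bits, gives the inversion formula
$$S(u,v)=\sum_{j=0}^n\int f\,d\mu_j[x]+E_\omega[U(u_n)-U(v_n)],\qquad |u_n-v_n|\le2^{-n}|B|. \tag{2.5}$$

## 3. Main Results

Fix $\theta_0=(a,b,\varphi)\in\Theta$, with solution $x$. Put $\underline x=\liminf_{t\to\infty}x_t$, $\overline x=\limsup_{t\to\infty}x_t$ and $J=(\underline x,\overline x)$. An *equilibrium* is a zero of $a+b$. The following conditions are imposed on $\theta_0$ only, and not on the other members of $\Theta_\delta$.

$(C_1)$ The functions $a$ and $b$ are real analytic and non-constant on an open interval $D$. The function $\varphi$ is analytic on $[-\tau,0]$, for instance constant. The values $x_t$, $t\ge-\tau$, lie in a compact subset of $D$.

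$(C_2)$ At least one of $\underline x$ and $\overline x$ is not an equilibrium.

$(C_3)$ For every point $P\in\mathbb R^2$, the set $\{t:(x_t,x_{t-\tau})=P\}$ is bounded.

Condition $(C_2)$ is what we mean by a sustained oscillation. It implies that $\underline x<\overline x$ and that $J$ contains only finitely many equilibria. If $D$ contains a single equilibrium, it says just that $x$ does not converge.

Every sequence $t_n\to\infty$ has a subsequence along which $x(t_n+\cdot)$ converges in $C^1$ on compact sets. The limit $p:\mathbb R\to[\underline x,\overline x]$ satisfies the delay equation on the whole line. We call it a *limit solution*.

**Lemma 3.1:** Under $(C_1)$–$(C_3)$, the following statements hold.

(i) The derivative $\dot x$ has finitely many zeros in each bounded subset of $[0,\infty)$.

(ii) For each $c$, we have $\dot x_t\ne0$ at all sufficiently large $t$ for which $x_t=c$ or $x_{t-\tau}=c$.

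(iii) Every limit solution is real analytic.

(iv) Some limit solution satisfies $\dot p(0)=0$ and $\dot p(-\tau)\ne0$.

**Proof:** (i) By the method of steps, $x$ is analytic on each closed interval $[j\tau,(j+1)\tau]$. Suppose that it is constant on one of them, with $j\ge0$. Then $b(x)$, and hence $x$, is constant on the preceding one. So $x$ stays at an equilibrium from then on, contrary to $(C_2)$.

(ii) If $\dot x_t=0$, then $a(x_t)+b(x_{t-\tau})=0$. When one of the two arguments equals $c$, condition $(C_1)$ leaves finitely many possibilities for the other. Now apply $(C_3)$.

(iii) This is a case of a theorem of Nussbaum (1973), and a direct proof is short. Choose $M,\rho$ such that $|a^{(j)}(u)|+|b^{(j)}(v)|\le M\,j!\,\rho^{-j}$ for all $j\ge0$ and $u,v\in[\underline x,\overline x]$. Let $q$ be the analytic solution of $\dot q=M/(1-q/\rho)$, $q(0)=0$. Faà di Bruno's formula and induction give $\sup|p^{(j)}|\le q^{(j)}(0)$ for all $j\ge1$.

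(iv) By $(C_2)$, some limit solution takes an extreme value $\underline x$ or $\overline x$ which is not an equilibrium. This solution is non-constant and $\dot p$ has a zero. Translate time so that $0$ is a zero of $\dot p$ of least multiplicity, say $m$. The identity
$$\ddot p(t)-a'(p(t))\dot p(t)=b'(p(t-\tau))\dot p(t-\tau)$$
shows that $\dot p$ vanishes at $-\tau$ to order at most $m-1$. By the choice of $m$, it does not vanish there. ∎

**Lemma 3.2:** Under $(C_1)$–$(C_3)$, let $z$ belong to either copy of $J$. Then the closure of the set of images of $z$ under chains contains both copies of $J$.

**Proof:** Let $A_i$ be the part of this closure which lies in $\mathbb R_i$. Links are continuous and have open domains. Hence, for $t>T_1$,
$$x^i(t)\in A_i\ \text{ and }\ \dot x^i(t)\neq0\quad\Longrightarrow\quad x^{1-i}(t)\in A_{1-i}. \tag{3.1}$$

We first show that if $A_i$ meets $J$, then it contains $J$. Otherwise there are $c\in A_i\cap J$ and a non-equilibrium $c'\in J\setminus A_i$ with no point of $A_i$ strictly between them. The function $x^i$ travels from $c$ to $c'$ infinitely often. So there are $s_n<t_n$, with $s_n\to\infty$, such that
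$$x^i(s_n)=c,\qquad x^i(t_n)=c',\qquad x^i(t)\notin A_i\ \text{ for } s_n<t\le t_n. \tag{3.2}$$

Since $\dot x$ is bounded, $t_n-s_n$ is bounded away from zero. Along a subsequence, $x(t_n+\cdot)$ tends to a limit solution which takes the value $c'$. This limit is analytic and non-constant, so it is constant on no interval. Therefore the intervals $I_n=x^{1-i}([s_n,t_n])$ eventually have length at least $2d$, for some $d>0$.

Put $v_n=x^{1-i}(s_n)$. By Lemma 3.1(ii) and (3.1), $v_n\in A_{1-i}$ for large $n$. By $(C_3)$, the sequence $v_n$ takes each value finitely often. Passing to a subsequence, we may suppose that it is strictly monotone, with limit $v\in A_{1-i}$. We may also suppose that $I_n\supset[v_n,v_n+d]$ for all $n$, the case $I_n\supset[v_n-d,v_n]$ being symmetric.

If $v_n$ increases, put $v^*=v$. If it decreases, put $v^*=v_N$, where $v_N<v+d$. In both cases $v^*\in A_{1-i}\cap(v_n,v_n+d]$ for all large $n$. Thus $x^{1-i}$ hits the fixed level $v^*$ at some time in $(s_n,t_n]$. For large $n$ its derivative at that time is nonzero, by Lemma 3.1(ii). Then (3.1), with $1-i$ in place of $i$, contradicts (3.2).

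One of $A_0,A_1$ contains $z$, and therefore contains $J$. A non-constant limit solution has a time $t$ with $\dot p(t)\dot p(t-\tau)\neq0$, and then $p(t),p(t-\tau)\in J$. The same properties hold for $x$ at some large time. By (3.1), the other set also meets $J$, and so contains it. ∎

Let $\mathcal G$ be the family of maps between open subintervals of $J\subset\mathbb R_1$ which are restrictions of chains and have a positive derivative. These maps are of class $C^2$. The family is closed under composition, where defined. It is also closed under inversion, because both $\dot x^0$ and $\dot x^1$ are nonzero at every time used by such a map, so that each link can be reversed.

**Lemma 3.3:** Under $(C_1)$–$(C_3)$, some member of $\mathcal G$ has a fixed point and is not the identity on its domain.

**Proof:** Suppose not. If $g,\tilde g\in\mathcal G$ agree at a point, then $\tilde g^{-1}g$ is the identity near that point. The set on which they agree is therefore open and closed in the intersection of their domains. This gives

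$(*)$ Two members of $\mathcal G$ which agree at one point agree on the intersection of their domains.

Take $p=\lim x(t_n+\cdot)$ as in Lemma 3.1(iv), and put $y_*=p(-\tau)\in J$. Choose $\sigma>0$ small, and then $d>0$ small. For large $n$, the link of type 1 with window $(t_n-\sigma,t_n+\sigma)$ defines a map $F_n$ on $Y=[y_*-d,y_*+d]\subset J$. We have $F_n\to F$ in $C^1(Y)$, where $F(p(t-\tau))=p(t)$, and $F'$ vanishes only at $y_*$.

Reversing the orientation of $\mathbb R_0$ if necessary, we suppose that $F'>0$ to the right of $y_*$. By $(C_3)$, for each fixed $y$ the sequence $F_n(y)$ takes each value finitely often.

*Step 1: a commutation relation.* Suppose that on a fixed neighbourhood of a point $y_1$ we have $F_n'>0$ for all large $n$, and that $F$ is strictly increasing there. We claim that, for all sufficiently large indices $i,j,l$,
$$F_iF_j^{-1}F_l=F_lF_j^{-1}F_i\quad\text{near }y_1. \tag{3.3}$$

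Fix a small $\eta>0$ and put $Y_0=(y_1-5\eta,y_1+5\eta)$. For large $i,j$, the maps $F_j^{-1}F_i$ on $Y_0$ belong to $\mathcal G$, and they tend uniformly to the identity as $i,j\to\infty$. Let $g,\tilde g$ be two of them which move points by less than $\eta$.

Given $0<\xi<\eta$, choose another such map $\psi$ for which $\psi(y_1)>y_1$ and $\psi^{\pm1}$ move points by less than $\xi$. By $(*)$, $\psi(y)>y$ on $Y_0$. Hence there is an integer $r$ with $\psi^r(y_1)\le g(y_1)\le\psi^{r+1}(y_1)$.

Let $V$ be the open interval of points whose successive iterates, up to $\psi^r$ and $\psi^{r+1}$, stay in $Y_0$. By $(*)$,
$$\psi^r\le g\le\psi^{r+1}\quad\text{on }V.$$
All these iterates of a point $y\in V$ therefore lie within $2\eta$ of $y$. It follows that $V$ has no endpoint in $[y_1-2\eta,y_1+2\eta]$, and so contains this interval. In the same way, $\psi^s\le\tilde g\le\psi^{s+1}$ on this interval for some integer $s$.

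Consequently $g\tilde g(y_1)$ and $\tilde gg(y_1)$ both lie between $\psi^{r+s}(y_1)$ and $\psi^{r+s+2}(y_1)$. They differ by at most $2\xi$, and $\xi$ is arbitrary, so they are equal. By $(*)$, $g\tilde g=\tilde gg$ near $y_1$. The choice $g=F_j^{-1}F_i$, $\tilde g=F_j^{-1}F_l$ gives (3.3).

*Step 2: the case where $F_n'$ has no zero in $Y$ for all large $n$.* Then $F_n'>0$ on $Y$, and Step 1 applies with $y_1=y_*$. Fix large $j,l$ with $F_j(y_*)\neq F_l(y_*)$, and put $g=F_j^{-1}F_l$. Differentiating (3.3) at $y_*$ gives
$$F_i'(g(y_*))\,g'(y_*)=(F_lF_j^{-1})'(F_i(y_*))\,F_i'(y_*).$$
As $i\to\infty$, the right side tends to zero. Thus $F'(g(y_*))=0$, so $g(y_*)=y_*$. This contradicts the choice of $j$ and $l$.

*Step 3: the case where infinitely many $F_n'$ have a zero in $Y$.* Keep only these indices, and let $c_n$ be the largest zero. Then $c_n\to y_*$, and $F_n'>0$ to the right of $c_n$. Inverses now refer to this increasing branch. Put $y_1=y_*+d/2$.

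By Lemma 3.1(ii), each of the sequences $c_n$ and $F_n(c_n)$ takes each value finitely often. We can therefore choose three large indices, renamed $1,2,3$, for which (3.3) holds and
$$c_i\neq c_j,\qquad F_i(c_i)\ne F_j(c_j),\qquad F_i(y_1)\neq F_j(y_1)\qquad(i\ne j). \tag{3.4}$$
Put $w_2=y$, $w_1=F_2^{-1}F_1(y)$ and $w_3=F_2^{-1}F_3(y)$. For $y$ near $y_1$, relation (3.3) gives
$$F_i(w_j)=F_j(w_i)\qquad(i\neq j). \tag{3.5}$$

Let $y$ decrease from $y_1$ for as long as all six inequalities $w_j>c_i$, $i\neq j$, hold. The three points $w_j$ decrease. Two of the relations (3.5) hold by definition. The third holds on a closed set of values of $y$, and this set is open by $(*)$, applied locally to the maps $w_1$ and $F_3^{-1}F_1w_3$. So (3.5) persists. Differentiating it and eliminating $w_1'$ and $w_3'$, we obtain
$$F_1'(w_3)F_2'(w_1)F_3'(w_2)=F_1'(w_2)F_2'(w_3)F_3'(w_1). \tag{3.6}$$

Pass to the limit at the end of this continuation. Relations (3.5) and (3.6) remain true, the six inequalities hold weakly, and $w_j=c_i$ for some $i\ne j$. One side of (3.6) then vanishes, and hence so does the other. If $l$ is the third index, the factors on the other side are $F_l'(w_j)$, $F_j'(w_i)$ and $F_i'(w_l)$. There are three possibilities.

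- If $w_j=c_l$, then $c_i=c_l$.
- If $w_i=c_j$, then (3.5) gives $F_i(c_i)=F_j(c_j)$.
- If $w_l=c_i$, then $w_j=w_l=c_i>\max(c_j,c_l)$, and (3.5) gives $F_j(c_i)=F_l(c_i)$. The subset of $[c_i,y_1]$ on which $F_j=F_l$ is closed, and it is open by $(*)$. Hence $F_j(y_1)=F_l(y_1)$.

Each of these contradicts (3.4). ∎

**Theorem 3.1:** Under $(C_1)$–$(C_3)$, the solution $x$ has a scheme for every compact interval $K\subset J$.

**Proof:** Take $g$ from Lemma 3.3. Some component of $\{y:g(y)\ne y\}$ has an endpoint $z$ which is a fixed point. After inverting $g$ and reversing the orientation if necessary, we have $z<g(y)<y$ for $z<y\le z+d$, with some $d>0$.

By Lemma 3.2, some chain $e$ maps $z$ into $(z,z+d)$. By Lemma 3.1(i), each link has finitely many critical points and is finite-to-one. Hence $e'$ has finitely many zeros. Choose $d'>0$ and a compact interval $B\subset(z,z+d)$ such that $e'\neq0$ on $(z,z+d']$ and $e([z,z+d'])$ lies in the interior of $B$.

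Choose $N_0$ with $g^{N_0}(\max B)<\min B$. Then $g^{N+N_0}(B)$ lies to the left of $g^N(B)$ for every $N$, so $\sum_N|g^N(B)|\le N_0d$. Since $\log g'$ is Lipschitz on $[z,z+d]$, the chain rule bounds the oscillation of $\log(g^N)'$ on $B$ uniformly in $N$. Therefore
$$\sup_B\,(g^N)'\le C|g^N(B)|/|B|\longrightarrow0.$$
For large $N$, the chains $g_0=e\circ g^N$ and $g_1=e\circ g^{N+N_0}$ satisfy part (i) of Definition 2.1. Their images are disjoint because $e$ is injective on $(z,z+d']$.

By Lemma 3.2, each point of either copy of $K$ has a neighbourhood which some chain maps into the interior of $B$. Compactness gives part (ii). ∎

A scheme uses finitely many windows. Let $T_0$ be such that they all lie in $(T_1,T_0-\tau)$. Fix $T\ge T_0$ and put $Q=[T_1-\tau,T-\tau]$. From now on, all windows lie in $(T_1,T-\tau)$.

**Lemma 3.4:** Suppose that $y_0\in C^1(Q)$ has a scheme for $K$. After its windows are shrunk, they define a scheme for every function in some $C^1$ ball about $y_0$. There are $C,\kappa>0$ such that, for all $y,\tilde y$ in this ball, all $u,v\in K$ and all $j\ge0$:

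(i) $|\mu_j[y]|(Q)\le C$;

(ii) $\big|\int\phi\,d\mu_j[y]-\int\phi\,d\mu_j[\tilde y]\big|\le C\,\mathrm{Lip}(\phi)\,\|y-\tilde y\|_\infty$ for every Lipschitz function $\phi$ on $Q$;

(iii) $|\mu_j[y]|(I)\le C(2^{-j}+|I|^\kappa)$ for every interval $I$.

**Proof:** Each link is used only on a compact interval. Shrink its window so that the relevant derivative of $y_0$ is bounded away from zero on it. The hitting times and the chains then depend continuously on $y$ in $C^1$. On a small ball, the requirements of Definition 2.1 persist. Moreover $|g_i'|\ge\lambda$ and $\mathrm{dist}(g_0(B),g_1(B))\ge d$ there, with fixed $\lambda\in(0,1/2)$ and $d>0$.

Statement (i) holds because the chains have bounded length.

For (ii), mark with a tilde the objects built from $\tilde y$. For a single link,
$$|t(z)-\tilde t(\tilde z)|\le C(|z-\tilde z|+\|y-\tilde y\|_\infty).$$
Hence each chain of the scheme changes by at most $C\|y-\tilde y\|_\infty$. With the same bits in both constructions,
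$$|z_j-\tilde z_j|\le\tfrac12|z_{j-1}-\tilde z_{j-1}|+C\|y-\tilde y\|_\infty.$$
So corresponding atoms are within $C\|y-\tilde y\|_\infty$ of each other, uniformly in $j$. They have equal weights, and (ii) follows.

For (iii), let $1\le r\le j-1$. Two words of length $j-1$ which differ among their last $r$ letters give points $z_{j-1}$ at distance at least $d\lambda^{r-1}$. An interval shorter than this contains $z_{j-1}$ with probability at most $2^{-r}$. Thus
$$P_\omega(z_{j-1}\in I)\le C(2^{-j}+|I|^\kappa),\qquad\kappa=\log2/\log(1/\lambda).$$
Since $|g_i'|\geq\lambda$ and links have bounded derivatives, each hitting time used by $g_i$ is a function on $B$ whose derivative is bounded away from zero. This gives (iii) for $j\ge1$. For $j=0$ it follows from (i). ∎

We now define the estimator. Let $G$ be a $C^2$ kernel supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,k+1$. Put
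$$h=\epsilon^{1/(\beta+1-H)},\qquad h_j=\frac h{1+j},\qquad n=\lceil\log_2(1/\epsilon)\rceil,$$
so that $r_\epsilon=h^\beta=\epsilon h^{H-1}$. For $t\in Q$ and small $\epsilon$, define
$$\tilde x_t=\frac1h\int_0^TG\Big(\frac{s-t}h\Big)X_s\,ds,\qquad \hat f_j(t)=\frac1{h_j}\int_0^TG\Big(\frac{s-t}{h_j}\Big)dX_s.$$
The second integral is defined by integration by parts.

The scheme is selected from the data. By Lemma 3.4 and separability, the functions in $C^1(Q)$ which have a scheme for $K$ are covered by open balls $O_1,O_2,\dots$ with the following property. Lemma 3.4 holds, with one fixed scheme, on the concentric ball $2O_m$ of twice the radius. Fix such a sequence once and for all.

Let $\hat m$ be the first index with $\tilde x\in O_{\hat m}$. Using the scheme of that ball, put
$$S_\epsilon(u,v)=\sum_{j=0}^n\int\hat f_j\,d\mu_j[\tilde x], \tag{3.7}$$
truncated to $[-2L,2L]$. If there is no such index, put $S_\epsilon=0$. The estimator does not depend on $\theta_0$.

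**Theorem 3.2:** Let $\theta_0$ satisfy $(C_1)$–$(C_3)$, and let $K\subset J$ be a compact interval. There is $T_0<\infty$ such that, for each $T\ge T_0$, some $\delta>0$ satisfies
$$\limsup_{\epsilon\to0}\ \sup_{\theta\in\Theta_\delta}\ \sup_{u,v\in K}\ \epsilon^{-p\beta/(\beta+1-H)}\,E_\theta|S_\epsilon(u,v)-S(u,v)|^p<\infty$$
for every $p\ge1$.

**Proof:** By Theorem 3.1, the solution for $\theta_0$ lies in some ball $O_l$. Choose $\delta>0$, and $r>0$ smaller than the radii of $O_1,\dots,O_l$, such that $O_l$ contains the $r$-ball about the solution for every $\theta\in\Theta_\delta$. In the rest of the proof, $x$, $f$ and $S$ refer to such a $\theta$.

By (2.2), the moment conditions on $G$ and the inequality $h^{\beta+1}\le\epsilon$,
$$\|\tilde x-x\|_\infty\le C\epsilon(1+W^*),\qquad\|\tilde x-x\|_{C^1}\le C\epsilon h^{-1}(1+W^*), \tag{3.8}$$
where the norms are taken on $Q$. Let $\Gamma=\{\|\tilde x-x\|_{C^1}<r\}$. The probability of $\Gamma^c$ is smaller than any power of $\epsilon$. Since the estimator is bounded, this event can be ignored.

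On $\Gamma$, we have $\hat m\le l$ and $x\in2O_{\hat m}$. It therefore suffices to fix $m\le l$ with $x\in2O_m$, and to bound the error on $\Gamma\cap\{\hat m=m\}$. We use the scheme of $O_m$. The measures $\mu_j=\mu_j[x]$ are then non-random.

Integration by parts and (2.2) give, for $j\le n$,
$$\mathrm{Lip}(\hat f_j)\le C+C\epsilon h_j^{-2}W^*\le C(1+W^*),$$
because $\epsilon h_j^{-2}\le(n+1)^2h^{\beta-1-H}\to0$. By Lemma 3.4(ii) and (3.8), replacing $\mu_j[\tilde x]$ by $\mu_j$ changes the sum (3.7) by at most $Cn\epsilon(1+W^*)^2$.

Next, equation (1.2), the bound (2.2) and Taylor's formula give
$$\Big|\hat f_j(t)-f(t)-\frac{\epsilon}{h_j}\int_0^TG\Big(\frac{s-t}{h_j}\Big)dW^H_s\Big|\le Ch_j^\beta+C\epsilon W^*.$$
Combining these estimates with (2.5) and Lemma 3.4(i), we obtain
$$|S_\epsilon(u,v)-S(u,v)|\le C2^{-n}+C\sum_{j=0}^nh_j^\beta+Cn\epsilon(1+W^*)^2+\epsilon\sum_{j=0}^n\Big|\int w_j\,dW^H\Big|, \tag{3.9}$$
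where
$$w_j(s)=\frac1{h_j}\int G\Big(\frac{s-t}{h_j}\Big)\mu_j(dt).$$
The first three terms are $O(r_\epsilon)$ in $L^p$, since $\sum_j(1+j)^{-\beta}<\infty$ and $n\epsilon=o(r_\epsilon)$.

It remains to bound the last term. For $j\le n$ we have $h\le C2^{-j/(\beta+1)}$. By Lemma 3.4(iii), there is therefore $\gamma>0$ such that $|\mu_j|$ gives mass at most $Cq_j$ to every interval of length $2h$, where $q_j=2^{-\gamma j}$. Hence
$$\|w_j\|_1+h_j\|w_j'\|_1\le C,\qquad \|w_j\|_\infty+h_j\|w_j'\|_\infty\le Cq_j/h_j,$$
and so
$$\|w_j\|_2^2+h_j^2\|w_j'\|_2^2\le Cq_j/h_j.$$

If $H\ge1/2$, split the integral (2.3) at $|\lambda|=q_j/h_j$. Using $\|w_j\|_1$ below this point and $\|w_j\|_2$ above it bounds the variance by $C(q_j/h_j)^{2-2H}$. If $H<1/2$, split it at $1/h_j$. Using $\|w_j\|_2$ and $\|w_j'\|_2$ bounds the variance by $Cq_jh_j^{2H-2}$.

In both cases the variance is at most $Cq_j^{1-H}h_j^{2H-2}$. The integrals are Gaussian, so the last term of (3.9) has $L^p$ norm at most
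$$C\epsilon h^{H-1}\sum_{j\ge0}(1+j)^{1-H}2^{-\gamma(1-H)j/2}\le Cr_\epsilon.$$
All the constants are uniform in $\theta$, $u$ and $v$. ∎

We turn to the lower bound. Let $S_0,S_1$ be bounded Lipschitz trends on $\mathbb R^2$. Let $P_0,P_1$ be the corresponding laws of the observation, with the same initial function. Under $P_0$, put
$$\Delta_t=(S_1-S_0)(X_t,X_{t-\tau})\,1_{[0,T]}(t).$$

**Lemma 3.5:** Suppose that, for some $M$ and some $0<h\le1$,
$$E\|\Delta\|_1^2\le M^2h^2,\qquad E\|\Delta\|_2^2\le M^2h.$$
If $H>1/2$, suppose also that $E\|\Delta_{\cdot+r}-\Delta\|_2^2\le M^2r$ for $0<r\le h$. Then the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_0,P_1)\le CM^2h^{2-2H}\epsilon^{-2}.$$

**Proof:** The solution map of the equation with trend $S_1$ sends $W^H$ to a process with law $P_1$. It sends $W^H-\epsilon^{-1}\int_0^\cdot\Delta_sds$ to a process with law $P_0$.

We use two known facts. First, $W^H$ is a Volterra transform of a Brownian motion with the same filtration. This transform is an isometry from $L^2[0,T]$ onto the Cameron–Martin space $\mathcal H$ of $W^H$, and it and its inverse preserve adaptedness (Decreusefond and Üstünel (1999)). Second, a Brownian motion with adapted drift $\eta$ has relative entropy at most $\frac12E\int\eta^2$ with respect to Wiener measure (Föllmer's inequality; see Lehec (2013), Proposition 1). Together they give
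$$\mathrm{KL}(P_0,P_1)\le\frac1{2\epsilon^2}E\Big\|\int_0^\cdot\Delta_s\,ds\Big\|_{\mathcal H}^2.$$

The norm is the supremum of $\int w\Delta$ over step functions $w$ for which the variance (2.3) is at most one. By the Cauchy–Schwarz inequality, its square is at most
$$C\int|\hat\Delta(\lambda)|^2|\lambda|^{2H-1}d\lambda.$$
For $H\le1/2$, splitting at $1/h$ bounds this by $C(h^{-2H}\|\Delta\|_1^2+h^{1-2H}\|\Delta\|_2^2)$. For $H>1/2$, it is a constant multiple of $\int_0^\infty\|\Delta_{\cdot+r}-\Delta\|_2^2\,r^{-2H}dr$, which we split at $r=h$. In both cases the expectation is at most $CM^2h^{2-2H}$. ∎

**Theorem 3.3:** In the setting of Theorem 3.2, let $\delta>0$, $p\geq1$ and $v\in K$ be arbitrary. For all $u\in K$ outside a finite set,
$$\liminf_{\epsilon\to0}\ \inf_{\hat S}\ \sup_{\theta\in\Theta_\delta}\ \epsilon^{-p\beta/(\beta+1-H)}\,E_\theta|\hat S-S(u,v)|^p>0,$$
where the infimum is over all estimators.

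**Proof:** Let $x$ be the solution for $\theta_0$. Exclude its critical values on $[0,T]$, which are finite in number by Lemma 3.1(i). Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. With $h=\epsilon^{1/(\beta+1-H)}$, form $\theta_1$ from $\theta_0$ by adding $ch^\beta\chi((\cdot-u)/h)$ to $a$. For a small fixed $c>0$, we have $\theta_1\in\Theta_\delta$.

The set $\{t\in[0,T]:|x_t-u|\le2h\}$ has measure $O(h)$. Also $P_0(\sup|Z|>h)$ is smaller than any power of $h$. Hence the function $\pi_t=P_0(|X_t-u|\le h)^{1/2}$ satisfies $\int_0^T\pi_t\,dt\le Ch$. Since $E\Delta_t^2\le Ch^{2\beta}\pi_t^2$, the first two hypotheses of Lemma 3.5 hold with $M=Ch^\beta$.

For $t,t+r\in[0,T]$, the Cauchy–Schwarz inequality gives
$$E|\Delta_{t+r}-\Delta_t|^2\le Ch^{2\beta-2}(r+\epsilon r^H)^2(\pi_t+\pi_{t+r}).$$
The two ends of $[0,T]$ add at most $Ch^{2\beta}r$ to the integral over $t$. If $H>1/2$ and $r\le h$, the total is at most $Ch^{2\beta}r$, because $\epsilon^2\le h$.

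Thus $\mathrm{KL}(P_0,P_1)\le Ch^{2\beta+2-2H}\epsilon^{-2}=C$, while the two values of $S(u,v)$ differ by $cr_\epsilon$. For any test between $P_0$ and $P_1$, the larger error probability is at least $\frac14e^{-\mathrm{KL}(P_0,P_1)}$ (Tsybakov (2009), Theorem 2.2). So every estimator errs by at least $cr_\epsilon/2$, with probability bounded away from zero, under one of the two laws. ∎

The last theorem shows that $(C_3)$ fails only for exceptional initial functions.

**Theorem 3.4:** Let $a,b$ be analytic and non-constant on $D$. Let $\varphi(s)=\sum_{j\ge0}\zeta_js^j$, where the $\zeta_j$ are independent random variables with densities and $\sum|\zeta_j|(2\tau)^j<\infty$ almost surely. Then $(C_3)$ holds almost surely on the event that $x_t\in D$ for all $t\ge-\tau$.

**Proof:** Consider a non-constant $\varphi$ whose solution stays in $D$. As in Lemma 3.1(i), constancy of $x$ on one interval $[j\tau,(j+1)\tau]$ would propagate back to $\varphi$. Hence $b_t:=b'(x_{t-\tau})$ is nonzero almost everywhere. Put $a_t=a'(x_t)$. The derivative of $x$ with respect to $\varphi$ solves
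$$\dot z(t)=a_tz(t)+b_tz(t-\tau). \tag{3.10}$$

We claim that evaluations at distinct positive times $s_1,\dots,s_N$ are linearly independent on the solutions of (3.10) with polynomial initial functions. Suppose that $\sum c_iz(s_i)=0$ for all of these. By density, the same holds for all continuous initial functions.

Let $w$ vanish for large $t$ and solve backwards the adjoint equation
$$-\dot w(t)=a_tw(t)+b_{t+\tau}w(t+\tau),$$
with jumps $w(s_i-)-w(s_i+)=c_i$. Integrating the derivative of $wz$ gives
$$\sum_ic_iz(s_i)=w(0)z(0)+\int_0^\tau b_tw(t)z(t-\tau)\,dt.$$
Therefore $w=0$ almost everywhere on $[0,\tau]$. The adjoint equation then gives $w=0$ almost everywhere on $[\tau,2\tau]$, and so on. All the jumps $c_i$ vanish, which proves the claim.

Write $\gamma(t)=(x_t,x_{t-\tau})$. If $(C_3)$ fails, there are times with $t_1>2\tau$, $t_2>t_1+\tau$ and $t_3>t_2+\tau$ at which
$$\Psi(\varphi,t_1,t_2,t_3):=(\gamma(t_1)-\gamma(t_3),\ \gamma(t_2)-\gamma(t_3))=0\in\mathbb R^4.$$
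Give the initial functions the norm $\sum|\zeta_j|(2\tau)^j$. They then form a separable Banach space, and $\Psi$ is $C^1$ near such a zero. By the claim, its derivative with respect to some four coefficients $\zeta_j$ is invertible.

By the implicit function theorem, on the nearby zero set these four coefficients are a $C^1$ function of the other coefficients and of $(t_1,t_2,t_3)$. With the other coefficients fixed, they lie in a $C^1$ image of an open subset of $\mathbb R^3$, which is a null set in $\mathbb R^4$. Countably many such neighbourhoods cover all the zeros in question. Fubini's theorem completes the proof. ∎

## 4. Comments

**Remarks 4.1:** Condition $(C_3)$ can also be verified for constant initial functions. Let $a(u)=-\mu u$ with $\mu>0$. Let $b$ be analytic, positive and bounded on $(0,\infty)$, with $b'<0$. An example is the production function $b(v)=c/(1+v^m)$ of Mackey and Glass (1977). Take $\varphi\equiv x_0>\sup b/\mu$. Then $b(x_0)/\mu\le x_t<x_0$ for $t>0$, so $(C_1)$ holds.

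Fix $s>0$ and put $w(t)=e^{\mu t}(x_{t+s}-x_t)$. For $t\ge0$ we have $\dot w(t)=-q(t)w(t-\tau)$ with $q>0$. On $[-\tau,0]$, the function $w$ is zero for $t\le-s$ and negative for $t>-s$.

Let $t_1$ be the first positive zero of $w$, if there is one. Since $w$ must increase before $t_1$, we have $t_1-\tau>-s$. Hence $w<0$ on $[t_1-\tau,t_1)$, and so $w>0$ on $(t_1,t_1+\tau]$. By induction, successive positive zeros are more than $\tau$ apart. Thus $(x_t,x_{t-\tau})$ is injective for $t>\tau$, and $(C_3)$ holds.

The equilibrium is unique. Theorems 3.1–3.3 therefore apply to every such solution which does not converge.

**Remarks 4.2:** Additivity, oscillation and $(C_3)$ are all needed. Suppose that $\varphi$ is Lipschitz. Let $R$ be a smooth function on $\mathbb R^2$, bounded together with its first two derivatives, which vanishes on the curve $\{(x_t,x_{t-\tau}):0\le t\le T\}$. Compare the trends $S$ and $S+R$. With $\bar Z_t=(Z_t,Z_{t-\tau})$, we have
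$$\Delta_t=\int_0^1\nabla R\big((x_t,x_{t-\tau})+s\bar Z_t\big)\cdot\bar Z_t\,ds.$$
By (2.2), $E\Delta_t^2\le C\epsilon^2$ and $E|\Delta_t-\Delta_s|^2\le C\epsilon^2|t-s|^{2H}$ on $[0,T]$. Lemma 3.5, with $h=1$ and $M=C\epsilon$, shows that the divergence stays bounded as $\epsilon\to0$. So no estimator is consistent under both trends at a point where $R\ne0$. Since $R$ may be multiplied by a small constant, this applies in arbitrarily small neighbourhoods of $S$. There are three consequences.

(a) Without a structural assumption on $S$, nothing can be estimated off the curve. Take for $R$ a bump function supported away from it.

(b) Additivity alone is not enough. Suppose that $a,b$ are analytic, $\varphi$ is constant and $\dot x>0$ on $[0,T]$, as for the positive trends considered by Prakasa Rao (2021). Near a time $t_0\in(\tau,T)$ which is not a multiple of $\tau$, write $x_t=F(x_{t-\tau})$. Let $\chi$ be a narrow bump at $x_{t_0}$. Then $R(u,v)=\chi(u)-\chi(F(v))$, with the second term extended by zero, is additive and vanishes on the curve.

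(c) Condition $(C_3)$ cannot be omitted. Let $\tau=2\pi/3$, and let $S(u,v)=-(u+2v)/\sqrt3$ on $(-2,2)^2$. The solution $x_t=\cos t$ satisfies $(C_1)$ and $(C_2)$. Let $\chi$ be smooth and compactly supported, with $\chi(u)=4u^3-3u$ on $[-1,1]$. Then $\chi(x_t)=\cos3t=\chi(x_{t-\tau})$. The choice $R(u,v)=\chi(u)-\chi(v)$ rules out consistency for every $T$.

**Remarks 4.3:** Theorem 3.1 also gives a uniqueness result for the noiseless inverse problem. The remainder in (2.5) tends to zero whenever $U$ is continuous. Hence, under $(C_1)$–$(C_3)$, any continuous functions $\tilde a,\tilde b$ with $\dot x_t=\tilde a(x_t)+\tilde b(x_{t-\tau})$ on $[0,T_0]$ satisfy $\tilde a=a+c$ and $\tilde b=b-c$ on $K$, for some constant $c$.

**Remarks 4.4:** The time $T_0$ and the constants depend on $\theta_0$ and $K$, and the proof gives no explicit bound for them. The theorems do not treat damped oscillations or an unknown delay. The proof of Theorem 3.2 uses $(C_1)$–$(C_3)$ only through the existence of a scheme, so it applies to any other solution which has one.

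## References

Blaschke, W. and Bol, G. (1938) *Geometrie der Gewebe*, Springer, Berlin.

Boussard, J., Debouchage, A. and Saulus, T. (2026) Identifiability guarantees for drivers and dynamics of delayed physical systems, arXiv:2609.37944.

Bünner, M.J., Meyer, Th., Kittel, A. and Parisi, J. (1997) Recovery of the time-evolution equation of time-delay systems from time series, *Phys. Rev. E*, **56**, 5083-5089.

Decreusefond, L. and Üstünel, A.S. (1999) Stochastic analysis of the fractional Brownian motion, *Potential Anal.*, **10**, 177-214.

Ellner, S.P., Kendall, B.E., Wood, S.N., McCauley, E. and Briggs, C.J. (1997) Inferring mechanism from time-series data: delay-differential equations, *Physica D*, **110**, 182-194.

Gurney, W.S.C., Blythe, S.P. and Nisbet, R.M. (1980) Nicholson's blowflies revisited, *Nature*, **287**, 17-21.

John, F. (1941) The Dirichlet problem for a hyperbolic equation, *Amer. J. Math.*, **63**, 141-154.

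Kutoyants, Yu.A. (1994) *Identification of Dynamical Systems with Small Noise*, Kluwer, Dordrecht.

Kutoyants, Yu.A. (2019) On nonparametric estimation for SDE with delay, *Publ. Inst. Statist. Univ. Paris*, **63**, No. 2-3, 11-20.

Lehec, J. (2013) Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.*, **49**, 885-899.

Mackey, M.C. and Glass, L. (1977) Oscillation and chaos in physiological control systems, *Science*, **197**, 287-289.

Marshall, D.E. and O'Farrell, A.G. (1983) Approximation by a sum of two algebras. The lightning bolt principle, *J. Funct. Anal.*, **52**, 353-368.

Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, *Statist. Infer. Stoch. Proc.*, **14**, 101-109.

Navas, A. (2011) *Groups of Circle Diffeomorphisms*, University of Chicago Press, Chicago.

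Nussbaum, R.D. (1973) Periodic solutions of analytic functional differential equations are analytic, *Michigan Math. J.*, **20**, 249-255.

Pinkus, A. (2015) *Ridge Functions*, Cambridge University Press, Cambridge.

Prakasa Rao, B.L.S. (2021) Nonparametric estimation of trend for SDEs with delay driven by fractional Brownian motion with small noise, arXiv:2104.03552.

Stone, C.J. (1985) Additive regression and other nonparametric models, *Ann. Statist.*, **13**, 689-705.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

Voss, H. and Kurths, J. (1997) Reconstruction of non-linear time delay models from data by the use of optimal transformations, *Phys. Lett. A*, **234**, 336-344.
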